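# What Does One More Layer Buy? A Strict Depth Hierarchy for DeepDINA Models with Independent Deepest Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep cognitive diagnostic models place several layers of binary attributes above the items of a test. Their identifiability theory does not say whether a shallower but wider model could generate the same responses. We answer this question for the conjunctive DeepDINA model. Suppose that the deepest attributes are independent, and leave the widths and $\mathbf Q$-matrices unrestricted. For every $D$ we give a $D$-layer model with $2D+1$ items that is not a limit of models with fewer layers. On long tests the separation becomes large. For every $D\ge2$, the worst-case total variation distance from a $D$-layer model to the $(D-1)$-layer class, over all test lengths, lies between $2-\sqrt2\approx0.586$ and $1-1/e\approx0.632$. Strictly identifiable models approach the lower bound. If the deepest layer is instead saturated, removing one layer can raise the number of parameters needed for $J$ items from at most $3J$ to exponential in $J$. In contrast, with independent deepest attributes and unrestricted widths, monotone logistic models and DINA–DINO hybrids gain nothing beyond two layers, up to closure.

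**Keywords**: Cognitive diagnostic model; DeepDINA; Depth separation; Identifiability; Noisy-OR network; Positive association.

## 1 Introduction

Cognitive diagnostic models (CDMs) explain item responses by binary latent skills. Gu (2024) introduced DeepCDMs, in which these skills are themselves generated by further layers of skills. In the basic member of the family, DeepDINA, each variable is a noisy conjunction of its parents. That paper gives identifiability conditions for the multiple $\mathbf Q$-matrices. It also argues, by analogy with deep learning, that additional layers make a model expressive and parsimonious.

Identifiability does not establish this last point. It compares a model with others of the same architecture, whereas a skeptic of depth would propose fewer layers and more attributes. This raises two questions. Does a DeepDINA model ever need all of its layers, if the competing model may be arbitrarily wide? If so, how much is lost by removing one?

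Some restriction on the deepest layer is necessary, because one saturated layer with $J$ attributes can copy any distribution of $J$ responses. We therefore take the deepest attributes to be independent, and then extend the results to saturated deepest layers of limited size. We obtain three conclusions.

*First*, every layer enlarges the model class. A chain of skills observed through $2D+1$ items needs $D$ layers, even for arbitrarily accurate approximation (Theorem 1).

*Second*, the gain from a layer does not diminish with depth. For every $D\ge2$, the worst-case total variation error from dropping the $D$th layer is at least $2-\sqrt2$ and at most $1-1/e$ (Corollary 1). The lower bound is approached on long tests by strictly identifiable models. It also yields an exponential gap in parameter counts when the deepest layer is saturated (Corollary 2).

*Third*, these conclusions depend on the parameters and on the layer type. Every architecture whose $\mathbf Q$-matrices have no zero rows has an open set of parameters at which one wide layer reproduces it exactly (Proposition 1). For monotone logistic layers, and for hybrids of DINA and DINO layers, the hierarchy stops at depth two (Proposition 2).

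Section 2 reviews related work and defines the model classes. Section 3 states the results and explains the proof ideas, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Deep Conjunctive Models of Unrestricted Width

### 2.1 Existing Results

The theory of multilayer discrete latent variable models has concentrated on identifiability (Gu and Dunson, 2023; Gu, 2024; Lee and Gu, 2025; Feldman and Gu, 2026). Those results do not bound the error of a shallower approximation with an unrestricted graph.

Sigmoid belief networks can approximate every distribution (Sutskever and Hinton, 2008) and represent every positive one (Smirnov, 2026). Approximation lower bounds for shallow neural networks typically limit the width of the competitor (Telgarsky, 2016; Safran, 2026). Hierarchies that hold at every width are known for exact representation, for instance by deep submodular functions (Bilmes and Bai, 2017) and by generic ReLU networks (Grillo and Montúfar, 2026). DeepDINA is a form of noisy-OR network (Pearl, 1988; Neal, 1992) once successes and failures are exchanged. We know of no earlier hierarchy for such networks that covers all depths and arbitrary widths.

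The closest work is in probability. Forsström, Gantert and Steif (2024) study unions of independently chosen sets, which form the class $\mathcal W_1$ defined below. They show that this class is closed and that it excludes certain mixtures of two product measures and certain tree-indexed Markov chains. Kahn (2022) and Gladkov (2023) study increasing functions of independent bits, which form the union of all the classes $\mathcal W_w$. They show that some positively associated laws lie outside this union and outside its closure, respectively. We separate all the levels in between, each by a constant distance.

### 2.2 The Model Classes

Write $\mathbf A^{(0)}=\mathbf R\in\{0,1\}^J$ for the responses and $\mathbf A^{(d)}\in\{0,1\}^{K_d}$ for the $d$th latent layer, $1\le d\le D$. In DeepDINA, the entries of $\mathbf A^{(d-1)}$ are independent given the layers above, with

$$
\mathbb P\big(A^{(d-1)}_j=1\mid \mathbf A^{(d)}=\boldsymbol\alpha\big)=
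\begin{cases}1-s_j^{(d)},&\boldsymbol\alpha\succeq \boldsymbol q_j^{(d)},\\ g_j^{(d)},&\text{otherwise.}\end{cases}
$$

Here $\boldsymbol q_j^{(d)}$ is a row of $\mathbf Q^{(d)}$. We allow $0\le g\le1-s\le1$. The parameters are *interior* if these inequalities are strict and every pattern of $\mathbf A^{(D)}$ has positive probability. A *pure child* of an attribute is a child with no other parent. If every attribute has three pure children, then the model is strictly identifiable (Gu, 2024, Theorem 2, Condition (S)).

**Definition 1.** *Let $\mathcal P_D(J)$ be the set of laws of $\mathbf R$ under DeepDINA models with $D$ latent layers, independent deepest attributes, and arbitrary finite widths and $\mathbf Q$-matrices. Let $\mathcal P_0(J)$ be the set of product laws.*

Inserting a layer of noiseless copies shows that $\mathcal P_{D-1}(J)\subseteq\mathcal P_D(J)$. Conditioning on $\mathbf A^{(D)}$ shows that a $D$-layer model with a saturated deepest layer is a mixture of $2^{K_D}$ members of $\mathcal P_{D-1}(J)$.

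Our lower bounds apply to a larger class, described through the failure vector $\mathbf Z=\mathbf 1-\mathbf R$. Let $X$ be a random subset of a finite set of *bits*, containing each bit $e$ independently with probability $p_e$.

**Definition 2.** *A law belongs to $\mathcal W_w(J)$ if, for some such $X$, it can be generated as*

$$
Z_j=\mathbb 1(T\subseteq X\text{ for some }T\in\mathcal T_j),\qquad j=1,\dots,J, \tag{1}
$$

*where each $\mathcal T_j$ is a family of sets of at most $w$ bits, called terms.*

In Boolean language, each $Z_j$ is a monotone DNF formula of width $w$. The numbers of bits and terms are unrestricted. A failure in DeepDINA starts at one variable and travels down a path, and this gives $\mathcal P_{D-1}(J)\subseteq\mathcal W_D(J)$ (Lemma S.1).

### 2.3 A Chain of Skills

**Example 1.** Let $O_0,\dots,O_D,U_1,\dots,U_D$ be independent Bernoulli variables with means $o_k,u_k\in(0,1)$. Define

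$$
Y_0=O_0,\qquad Y_k=O_k\,(Y_{k-1}\vee U_k),\quad k=1,\dots,D,
$$

and let $\mathbf Z=(Y_0,\dots,Y_D,U_1,\dots,U_D)$. Here $Y_k=1$ means that a student lacks the $k$th skill of a sequence. This skill requires its predecessor and a side skill, whose absence is recorded by $U_k$.

This law belongs to $\mathcal P_D(2D+1)$. The deepest layer holds $Y_0,U_1,\dots,U_D$. Layer $D-k$ copies the layer above it without noise and adds $Y_k$, with $s=0$ and $g=1-o_k$.

## 3 Depth Separation Theory

### 3.1 A Strict Hierarchy on Short Tests

**Theorem 1.** *For every $D\ge1$ and all $o_k,u_k\in(0,1)$, the law in Example 1 lies outside the closure of $\mathcal W_D(2D+1)$. In particular, it lies outside the closure of $\mathcal P_{D-1}(2D+1)$.*

The side skills drive the result. When $U_k=1$, the gate $O_k$ is observed and is seen to be independent of the earlier part of the chain. Independent increasing functions depend on disjoint sets of bits (see Kahn, 2022). An exact representation must therefore spend a separate bit on each gate.

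Nearly independent functions can share all their bits, so approximation needs a different argument. We evaluate a proposed representation on many partially resampled copies of $X$, in the spirit of the inflation method of Wolfe, Spekkens and Fritz (2019). Positive association carries the observed independences over to these copies. If only a $1/m$ share of $X$ is kept, a failure of the whole chain survives repeated resampling with probability $O(m^{-(D+1)})$. A term of size $w$, however, survives with probability at least $m^{-w}$.

### 3.2 A Constant Gap on Long Tests

The distance provided by Theorem 1 may be tiny. The next result turns any positive distance into a universal one. Write $d_{\rm TV}$ for total variation distance.

**Theorem 2** (Amplification)**.** *Let $w\ge1$, let $\mu$ be a law outside the closure of $\mathcal W_w(J_0)$, and let $\delta>0$. There are $c>0$ and $n_0$ such that*

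$$
d_{\rm TV}(\mu^{\otimes n},P)\ge 2-\sqrt2-\delta
$$

*for all $n\ge n_0$ and every mixture $P$ of at most $e^{cn}$ members of $\mathcal W_w(nJ_0)$.*

This is a direct product theorem for sampling. Results of this kind are known when each output reads boundedly many bits (Grier et al., 2025), and the distance then tends to one. Here each output may read every bit, and Proposition 1 shows that the distance does not tend to one.

The difficulty is that a competitor can use one rare bit to select the responses to all $n$ blocks at once. We isolate the small sets of bits that act on many blocks. Given these sets, the blocks are nearly uncorrelated, and each block is visibly unlike $\mu$. The competitor can imitate $\mu^{\otimes n}$ only by averaging over many mutually incomparable states of these sets. An inequality of Gladkov (2023) limits the total probability of such states to about $\sqrt2-1$.

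**Theorem 3** (Identifiable models)**.** *For every $D\ge1$ and $\delta>0$ there is $c>0$ such that, for all sufficiently large $J$, some $D$-layer DeepDINA model with $J$ items has the following properties.*

*(a) Its parameters are interior and its deepest attributes are independent. Every variable has at most two parents and every attribute has at least three pure children, so the model is strictly identifiable.*

*(b) Its response law is at distance at least $2-\sqrt2-\delta$ from every mixture of at most $e^{cJ}$ members of $\mathcal P_{D-1}(J)$.*

Together with Proposition 1(a) below, this determines the worst-case value of a layer to within $0.05$.

**Corollary 1.** *For every $D\ge2$,*

$$
2-\sqrt2\ \le\ \sup_J\ \sup_{\nu\in\mathcal P_D(J)}\ \inf_{P\in\mathcal P_{D-1}(J)}d_{\rm TV}(\nu,P)\ \le\ 1-\frac1e .
$$

The next statement uses the original parametrization of Gu (2024), with a saturated deepest layer on both sides of the comparison.

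**Corollary 2** (Parsimony)**.** *For every $D\ge2$ and $\delta>0$ there is $c>0$ with the following property. For all sufficiently large $J$, there is a strictly identifiable $D$-layer DeepDINA model with $K_D=1$ and at most $3J$ continuous parameters, such that every DeepDINA model with fewer layers and at distance less than $2-\sqrt2-\delta$ from it has more than $cJ$ attributes in its deepest layer.*

The shallower model thus has more than $2^{cJ}$ proportion parameters, however wide its other layers are.

### 3.3 When Depth Is Not Needed

**Proposition 1.** *(a) For every law $\nu$ on $\{0,1\}^J$ there is $P\in\mathcal P_1(J)$ with $P\ge\nu/e$ pointwise. Hence $d_{\rm TV}(\nu,P)\le1-1/e$ and $\mathrm{KL}(\nu\,\|\,P)\le1$.*

*(b) Fix any $\mathbf Q^{(1)},\dots,\mathbf Q^{(D)}$ without zero rows, with a saturated deepest layer. On a nonempty open set of interior parameters, the response law belongs to $\mathcal P_1(J)$.*

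Both parts use the Poisson unions of Forsström, Gantert and Steif (2024). Part (b) shows that identifiability conditions on the $\mathbf Q$-matrices cannot by themselves guarantee that depth is needed.

Call a DeepCDM *monotone* if every conditional success probability is nondecreasing in the parent attributes. Recall that DINO layers are noisy disjunctions and that DeepLLM has logistic main-effect layers.

**Proposition 2.** *Consider a monotone DeepCDM of any depth with independent deepest attributes. Its response law is generated exactly by a noiseless DINA–DINO hybrid with two latent layers. It is also a limit of the laws of two-layer DeepLLMs with nonnegative main effects. In both cases the deepest attributes can be taken independent.*

**Remark 1.** Exchanging zeros and ones turns DINA into DINO, so the separation results also hold for DeepDINO. Either layer type alone gives an infinite hierarchy, while allowing both collapses it.

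## 4 Discussion

For conjunctive models with independent deepest attributes, width cannot in general substitute for depth. In the worst case, a model with one layer too few does almost as badly as the one-layer construction of Proposition 1(a), which works for every distribution.

These are worst-case results. The models in Theorem 3 have parameters close to the boundary, and the proof of Theorem 2 gives extremely large values of $n_0$ and $1/c$. We make no claim about the size of the gap for a particular assessment.

We have not determined the exact constant in Corollary 1. The value $\sqrt2-1$ enters only through Lemma S.4, so any improvement of that lemma carries over. We also do not know whether the hierarchy is infinite for some fixed number of items. Theorem 1 shows that it is strict at least up to depth $\lfloor(J-1)/2\rfloor$.

# Supplementary Material

Throughout, laws refer to the failure vector $\mathbf Z$. We write $|z|$ for the number of ones in $z$, and $p(T)=\prod_{e\in T}p_e$.

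## S.1 Preliminary Lemmas

A family of random variables is *associated* if any two increasing functions of finitely many of them have nonnegative covariance. Increasing functions of independent bits are associated (Harris, 1960). For binary variables, association is preserved under convergence in distribution.

We use the following *splitting* of $X$. For $m\ge1$, write $X=x_1\cup\dots\cup x_m$, where the pieces $x_i$ are i.i.d. and contain each bit $e$ independently with probability $p_e'=1-(1-p_e)^{1/m}$. Since $p'_e\ge p_e/m$, conditionally on $X$ each $T\subseteq X$ lies in $x_1$ with probability at least $m^{-|T|}$.

**Lemma S.1.** *$\mathcal P_d(J)\subseteq\mathcal W_{d+1}(J)$ for $d\ge0$.*

*Proof.* Give each deepest variable one bit, equal to its failure indicator. Give every other variable $v$ two bits $S_v,O_v$, with means $s$ and $1-g/(1-s)$; the second mean is arbitrary if $s=1$. Define its failure indicator by

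$$
F_v=S_v\vee\Big(O_v\wedge\bigvee_{u\text{ parent of }v}F_u\Big).
$$

Then $F_v=0$ has probability $1-s$ if no parent fails and $g$ otherwise, as required. Expanding the recursion expresses each item in the form (1), with at most $d+1$ bits per term. ∎

The next lemma is a standard form of the covariance inequality of Newman (1980).

**Lemma S.2.** *Let $V,V'$ be jointly associated finite binary vectors, and let $\varphi,\psi$ be 1-Lipschitz for Hamming distance. Then $|\mathrm{Cov}(\varphi(V),\psi(V'))|\le\mathrm{Cov}(|V|,|V'|)$. In particular, $V$ and $V'$ are independent if all their cross-covariances vanish.*

*Proof.* The functions $|V|\pm\varphi$ and $|V'|\pm\psi$ are increasing. Add the inequalities $\mathrm{Cov}(|V|+\varphi,|V'|-\psi)\ge0$ and $\mathrm{Cov}(|V|-\varphi,|V'|+\psi)\ge0$, and repeat with $-\psi$ in place of $\psi$. For the last claim, take $\varphi,\psi$ to be indicators. ∎

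**Lemma S.3.** *Suppose that the events $\{T_a\subseteq X\}\cap\mathcal D_a$ are pairwise disjoint as sets of configurations. Suppose also that $|T_a|\le\ell$, and that $\mathcal D_a$ is decreasing and depends only on bits outside $T_a$. Then $\sum_a p(T_a)\sqrt{\mathbb P(\mathcal D_a)}\le2^\ell$.*

*Proof.* Split $X=x_1\cup x_2$. If $X\in\mathcal D_a$, then both pieces lie in $\mathcal D_a$, so $\mathbb P(x_1\in\mathcal D_a)\ge\sqrt{\mathbb P(\mathcal D_a)}$. Thus $x_1$ satisfies the $a$th event with probability at least $2^{-\ell}p(T_a)\sqrt{\mathbb P(\mathcal D_a)}$. These probabilities sum to at most one. ∎

Gladkov (2023, Theorem 2.1) proves the following. Let a finite Boolean cube carry a product measure and be partitioned into $A,B,C_1,\dots,C_r$, where $r\ge2$ and every $A\cup C_i$ is closed upwards. Then

$$
\mathbb P(A)\,\mathbb P(B)\ge\sum_{i<j}\mathbb P(C_i)\,\mathbb P(C_j). \tag{S.1}
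$$

The constant $\sqrt2-1$ below also appears in Section 4.1 of that paper.

**Lemma S.4.** *Let $\mathcal E$ be a subset of a finite Boolean cube with a product measure. Join two points of $\mathcal E$ when they are comparable. Let $q$ be the probability that two independent random points lie in the same connected component of $\mathcal E$. Then $\mathbb P(\mathcal E)\le\sqrt2-1+\sqrt q$.*

*Proof.* Put $a=\mathbb P(\mathcal E)$. With at most one component, $a=\sqrt q$. Otherwise, take the upward closures of the components. Let $A$ consist of the points in at least two of them, $C_i$ of the points in only the $i$th, and $B$ of the rest. Each $A\cup C_i$ is closed upwards, and $C_i$ contains the $i$th component. Hence (S.1) gives

$$
(a^2-q)/2\le\mathbb P(A)\mathbb P(B)\le(1-a)^2/4 .
$$

Therefore $a-\sqrt q\le\sqrt{a^2-q}\le(1-a)/\sqrt2$, which implies the claim. ∎

## S.2 Proof of Theorem 1

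Suppose that a sequence of laws in $\mathcal W_w(2D+1)$ converges to the chain law of Example 1. We show that $w\ge D+1$.

**Step 1: Resampled copies.** Fix $m\ge2$. For each representation in the sequence, split $X=x_1\cup\dots\cup x_m$. For $i\le m$ and $h\ge1$, let $X_{i,h}$ be the union of $x_i$ with $m-1$ fresh independent pieces. Attach $X$ to a *site* $0$ and $X_{i,h}$ to a site $(i,h)$. Call $\Sigma_i=\{(i,h):h\ge1\}$ the $i$th *star*.

Evaluate (1) at every site. This gives a countable binary array, and along a subsequence these arrays converge in distribution. Denote the limit variables at site $v$ by $Y_k(v)$ and $U_k(v)$. Call a site *quiet* if all its $U_k$ vanish. The limit array has the following properties.

(i) It is associated, and each site has the chain law.

(ii) The stars are i.i.d., and for each $i$ the sites of $\{0\}\cup\Sigma_i$ are exchangeable.

(iii) If $f,f'$ are increasing functions of one site that are uncorrelated under the chain law, then $\mathrm{Cov}(f(v),f'(v'))=0$ for all sites $v,v'$.

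(iv) With $\beta=\prod_{k=0}^D o_k\prod_{k=1}^D(1-u_k)>0$, for every $N$,

$$
\mathbb P\big(0\text{ is quiet, and }Y_D=1\text{ at }0,(1,1),\dots,(1,N)\big)\ge\beta m^{-w}. \tag{S.2}
$$

Properties (i) and (ii) follow from the construction and pass to the limit.

For (iii), only distinct sites $v,v'\in\{0\}\cup\Sigma_i$ need attention. Before the limit they are conditionally i.i.d. given $x_i$. The law of total covariance, with Harris' inequality applied conditionally on $x_i$, gives

$$
0\le\mathrm{Cov}(f(v),f'(v'))=\mathrm{Cov}\big(\mathbb E[f(v)\mid x_i],\,\mathbb E[f'(v)\mid x_i]\big)\le\mathrm{Cov}(f(v),f'(v)).
$$

The right side tends to zero.

For (iv), work before the limit and condition on an $X$ for which site $0$ is quiet and $Y_D(0)=1$. Choose a term of $Y_D$ contained in $X$. It lies in $x_1$ with probability at least $m^{-w}$, and then $Y_D=1$ throughout $\Sigma_1$. The probability of such an $X$ tends to $\beta$.

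**Step 2: The cost of each gate.** Define the increasing functions $B_k=Y_0\cdots Y_k$ and $H_k=Y_kU_k$. Under the chain law, $B_k=O_0\cdots O_k$ and $H_k=O_kU_k$. By (iii) and Lemma S.2, viewing each symbol as an array over all sites,

$$
B_k\text{ is independent of }(U_1,\dots,U_D),\qquad B_{k-1}\text{ is independent of }(U_k,H_k). \tag{S.3}
$$

Choose $r$ such that $m/(r+1)\le(1-o_k)/2$ for all $k$. Let $\Pi$ consist of site $0$ and the first $r$ sites of each star. For $I\subseteq\Pi$, put $M_k(I)=\mathbb P(B_k=1\text{ on }I)$, which is positive by association. Put $M_{-1}=1$ and $\rho_k=M_k/M_{k-1}$.

We claim that $\rho_k(I)=\mathbb P(I\subseteq W_k)$ for some random subset $W_k$ of $\Pi$. For $k=0$, take the sites at which $Y_0=1$. For $k\ge1$, let $V=\{U_k=1\text{ on }\Pi\}$, which has positive probability by association. The identity $B_kU_k=B_{k-1}H_k$ and (S.3) give

$$
M_k(I)\,\mathbb P(V)=M_{k-1}(I)\,\mathbb P(V,\ H_k=1\text{ on }I).
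$$

So we may take $W_k$ to be the set of sites at which $H_k=1$, conditioned on $V$.

The numbers $\rho_k(I)$ determine the law of $W_k$. By (ii), both $M_k$ and $M_{k-1}$ factor over the stars on sets not containing $0$. Both are also symmetric on subsets of each $\{0\}\cup(\Sigma_i\cap\Pi)$. Their ratio has the same properties. Thus the parts of $W_k$ in the different stars are i.i.d., and $W_k$ is exchangeable on each $\{0\}\cup(\Sigma_i\cap\Pi)$. Moreover, $\mathbb P(0\in W_k)=o_k$.

Let $q_k=\rho_k(\Sigma_1\cap\Pi)$. If $0\notin W_k$, then either no $\Sigma_i\cap\Pi$ is contained in $W_k$, or for some $i$ site $0$ is the only one of the $r+1$ sites of $\{0\}\cup(\Sigma_i\cap\Pi)$ missing from $W_k$. Hence

$$
1-o_k\le(1-q_k)^m+\frac m{r+1}.
$$

It follows that $q_k\le m^{-1}\log\{2/(1-o_k)\}$. Multiplying over $k$ gives

$$
\mathbb P(B_D=1\text{ on }I)\le\kappa\,m^{-(D+1)},\qquad\kappa=\prod_{k=0}^D\log\frac2{1-o_k}. \tag{S.4}
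$$

This holds for $I=\Sigma_1\cap\Pi$, and by exchangeability for any $r$ sites of $\{0\}\cup\Sigma_1$.

**Step 3: Comparison.** Consider the $N+1$ sites in (S.2). At a quiet site, $Y_D=B_D$ almost surely. On the event in (S.2), therefore, $B_D=1$ at each of these sites that is quiet.

By exchangeability, the probability that site $0$ is quiet and fewer than $r$ of the sites are quiet is at most $r/(N+1)$. By (S.3) and (S.4), the probability that at least $r$ are quiet and $B_D=1$ at the first $r$ of them is at most $\kappa m^{-(D+1)}$. Thus

$$
\beta m^{-w}\le\frac r{N+1}+\kappa m^{-(D+1)}.
$$

Let $N\to\infty$. Since $m$ is arbitrary and $\beta,\kappa$ do not depend on it, $w\ge D+1$. The second assertion of the theorem follows from Lemma S.1. ∎

## S.3 Proof of Theorem 2

Let $\gamma>0$ be the total variation distance from $\mu$ to $\mathcal W_w(J_0)$. Put $J=nJ_0$ and divide $z\in\{0,1\}^J$ into blocks $z^1,\dots,z^n$. A *block test* is a function

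$$
t(z)=\frac1n\sum_{i=1}^n\big\{\mathbb 1(z^i\in E_i)-\mu(E_i)\big\},\qquad E_i\subseteq\{0,1\}^{J_0}.
$$

It is $1/n$-Lipschitz for Hamming distance, and Hoeffding's inequality gives

$$
\mu^{\otimes n}(t\ge\gamma/4)\le e^{-n\gamma^2/8}. \tag{S.5}
$$

The next lemma shows that a competitor fails a block test selected by a few of its bits. Its first step is a sparsification in the spirit of Lovett, Wu and Zhang (2021). Its use of shared parts of terms resembles sunflower arguments such as those of Rossman (2014).

**Lemma S.5.** *For each $\varepsilon>0$ there is $\Lambda=\Lambda(w,J_0,\gamma,\varepsilon)$ with the following property. For every $n$ and every representation $\mathbf Z(X)$ of the form (1), there is a family $\mathcal H$ of nonempty sets of at most $w$ bits with $\sum_{C\in\mathcal H}p(C)\le\Lambda$. Writing $G(X)$ for the union of the members of $\mathcal H$ contained in $X$, there are block tests $t_G$ such that*

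$$
\mathbb P\big(t_{G(X)}(\mathbf Z(X))\ge\gamma/2\big)\ge1-\varepsilon .
$$

*Proof.* Choose $\tau>0$ with $2\tau+4J_0(2^w+1)\tau/\gamma\le\varepsilon$, and put $\Gamma=4^w/\tau$. Define $1=\theta_0>\theta_1>\dots>0$ recursively. Given $\theta_h$, put $\ell_h=w\Gamma/(\tau\theta_h)$ and choose $\theta_{h+1}$ so small that

$$
b_h:=16J_0^2\,2^{\ell_h+w}\,\theta_{h+1}/\gamma^2\quad\text{satisfies}\quad2^{\ell_h}\sqrt{b_h}\le\tau. \tag{S.6}
$$

**Step 1: Bounding the total probability of the terms.** Order each $\mathcal T_j$. The event that $T$ is the first term contained in $X$ equals $\{T\subseteq X\}\cap\mathcal D_T$, where $\mathcal D_T$ says that $X\cup T$ contains no earlier term. Lemma S.3 gives $\sum_Tp(T)\sqrt{\mathbb P(\mathcal D_T)}\le2^w$.

Delete the terms with $\mathbb P(\mathcal D_T)<\tau^2$. This changes $Z_j$ only if its first term contained in $X$ was deleted, which has probability at most $2^w\tau$. The remaining family $\mathcal T_j'$ satisfies $\sum_{T\in\mathcal T_j'}p(T)\le2^w/\tau$.

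**Step 2: Separating scales.** For each nonempty set $C$ of bits, define

$$
\lambda_j(C)=\min\Big\{1,\sum_{T\in\mathcal T_j':\,T\supseteq C}p(T\setminus C)\Big\},\qquad\lambda(C)=\frac1J\sum_j\lambda_j(C).
$$

A term has at most $2^w$ subsets, so $\sum_Cp(C)\lambda(C)\le\Gamma$. Hence, for some $h<\lceil\Gamma/\tau\rceil$, the sets with $\theta_{h+1}<\lambda(C)\le\theta_h$ contribute at most $\tau$ to this sum. Call these sets *medium*. Call $C$ *heavy* if $\lambda(C)>\theta_h$ and *light* if $\lambda(C)\le\theta_{h+1}$.

Delete every term that contains a medium set, and let $\widetilde{\mathbf Z}$ be the resulting vector. This deletion changes coordinate $j$ with probability at most $\sum_{C\text{ medium}}p(C)\lambda_j(C)$. Together with Step 1,

$$
\mathbb E|\mathbf Z-\widetilde{\mathbf Z}|\le J(2^w+1)\tau. \tag{S.7}
$$

Let $\mathcal H$ be the family of heavy sets. Each has at most $w$ bits, and

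$$
\sum_{C\in\mathcal H}p(C)\le\Gamma/\theta_h\le\Lambda:=\Gamma/\theta_{\lceil\Gamma/\tau\rceil}.
$$

Since $\mathbb E|G(X)|\le w\Gamma/\theta_h$, Markov's inequality gives $\mathbb P(|G(X)|>\ell_h)\le\tau$.

**Step 3: Choosing the tests.** Fix a possible value $G$ of $G(X)$. Call a surviving term *admissible* if all its heavy subsets lie in $G$. Define $\mathbf Z^G$ by (1), using the reduced terms $T\setminus G$ for admissible $T$. Then $\mathbf Z^G$ depends only on bits outside $G$, and $\mathbf Z^G=\widetilde{\mathbf Z}$ on $\{G(X)=G\}$.

Under the unconditioned law of $X$, each block of $\mathbf Z^G$ has a law in $\mathcal W_w(J_0)$. We can therefore choose a block test with $\mathbb E\,t_G(\mathbf Z^G)\ge\gamma$.

**Step 4: Concentration.** Suppose that $|G|\le\ell_h$. Fix $j$, and condition on $T_0$ being the first reduced term of $Z^G_j$ contained in $X$. This places $T_0$ in $X$ and imposes a decreasing event on the other bits. By Harris' inequality, for any $j'$ the conditional probability of $Z_{j'}^G=1$ is at most $\mathbb P(Z^G_{j'}(X\cup T_0)=1)$.

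Suppose that $Z^G_{j'}(X\cup T_0)=1$ but $Z^G_{j'}(X)=0$. Then some admissible term $T$ of coordinate $j'$ meets $T_0$ and satisfies $T\setminus C\subseteq X$, where $C=T\cap(G\cup T_0)$. The set $C$ is not contained in $G$, so it is not heavy. It is not medium, because $T$ survived. Thus $C$ is light. For a given $C$, such a term exists with probability at most $\lambda_{j'}(C)$.

There are at most $2^{\ell_h+w}$ choices of $C$. Summing over $j'$ and then over $T_0$, weighted by its probability of being first, gives

$$
\sum_{j'}\mathrm{Cov}(Z_j^G,Z_{j'}^G)\le J\,2^{\ell_h+w}\theta_{h+1}.
$$

Lemma S.2 now yields $\mathrm{Var}\,t_G(\mathbf Z^G)\le J_0^2\,2^{\ell_h+w}\theta_{h+1}$. By Chebyshev's inequality, the event $\mathcal B_G=\{t_G(\mathbf Z^G)<3\gamma/4\}$ has probability at most $b_h$.

**Step 5: Summing over $G$.** We have $\{G(X)=G\}=\{G\subseteq X\}\cap\mathcal D_G$, where $\mathcal D_G$ says that every heavy subset of $X\cup G$ lies in $G$. The event $\mathcal D_G$ is decreasing, and both $\mathcal D_G$ and $\mathcal B_G$ depend only on bits outside $G$. Lemma S.3 and (S.6) give

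$$
\sum_{|G|\le\ell_h}p(G)\,\mathbb P(\mathcal D_G\cap\mathcal B_G)\le\sum_{|G|\le\ell_h}p(G)\sqrt{\mathbb P(\mathcal D_G)\,b_h}\le\tau .
$$

So $t_{G(X)}(\widetilde{\mathbf Z})\ge3\gamma/4$ with probability at least $1-2\tau$. By (S.7), the event $|\mathbf Z-\widetilde{\mathbf Z}|>\gamma n/4$ has probability at most $4J_0(2^w+1)\tau/\gamma$. The Lipschitz property of block tests and the choice of $\tau$ complete the proof. ∎

*Proof of Theorem 2.* Take $\varepsilon=\delta^2/64$ and the corresponding $\Lambda$ from Lemma S.5. Set

$$
k=\lceil2w\Lambda/\varepsilon\rceil,\qquad L=wk^w\Lambda/\varepsilon,\qquad\eta=\gamma2^{-L-3},\qquad c_0=\min\{\gamma^2/16,\ \eta^2/J_0^2\}.
$$

None of these depends on $n$. Let $P\in\mathcal W_w(J)$ be represented by $\mathbf Z(X)$, and let $\bar m$ be the mean number of ones under $\mu$. Define

$$
F=\{z:P(z)\le e^{c_0n}\mu^{\otimes n}(z)\},\qquad F'=\{z\in F:\big||z|-n\bar m\big|\le\eta n\}.
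$$

Hoeffding's inequality and (S.5) give, for every fixed block test $t$,

$$
P(F\setminus F')\le2e^{-c_0n},\qquad P(F\cap\{t\ge\gamma/4\})\le e^{-c_0n}. \tag{S.8}
$$

We first bound $P(F)$.

**Step 1: Resampling the heavy sets.** Let $X^1,\dots,X^k$ be independent copies of $X$, and put $S=G(X^1\cup\dots\cup X^k)$. Then $\mathbb E|S|\le wk^w\Lambda$, so $\mathbb P(|S|>L)\le\varepsilon$.

For each bit $e$, draw independent uniform selectors $\sigma(e),\sigma'(e)\in\{1,\dots,k\}$. Write $X^\sigma=\{e:e\in X^{\sigma(e)}\}$, and realize $X$ as $X^\sigma$. Let $X'$ agree with $X^{\sigma'}$ on $S$ and with $X$ outside $S$. Since $S$ does not depend on the selectors, $X'$ has the same law as $X$. Any member of $\mathcal H$ contained in $X'$ or in $X^{\sigma'}$ lies inside $S$, so $G(X')=G(X^{\sigma'})$.

Obtain $X''$ from $X^{\sigma'}$ by independently redrawing every bit with $\sigma'(e)=\sigma(e)$. Then $X''$ is an independent copy of $X$. For $G(X'')$ to differ from $G(X^{\sigma'})$, some $C\in\mathcal H$ must contain a redrawn bit and be contained in $X''$ or in $X^{\sigma'}$. Hence

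$$
\mathbb P\big(G(X'')\ne G(X')\big)\le2w\Lambda/k\le\varepsilon .
$$

**Step 2: The components are small.** Condition on $X^1,\dots,X^k$ and on $\sigma$ outside $S$. Then $X\cap S$ and $X'\cap S$ are independent draws from one product measure on the subsets of $S$, and $\mathbf Z$ is an increasing function on this cube. Let $\mathcal E$ be the part of the cube on which $\mathbf Z\in F'$.

At two comparable points of $\mathcal E$, the values of $\mathbf Z$ are comparable, so they differ in at most $2\eta n$ coordinates. If $|S|\le L$, any two values within one component of $\mathcal E$ therefore differ in at most $2^L\cdot2\eta n=\gamma n/4$ coordinates.

Suppose that the two draws lie in the same component. Suppose also that $|S|\le L$, that $t_{G(X')}(\mathbf Z(X'))\ge\gamma/2$, and that $G(X'')=G(X')$. Then

$$
\mathbf Z(X)\in F\quad\text{and}\quad t_{G(X'')}(\mathbf Z(X))\ge\gamma/4 .
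$$

Since $X''$ is independent of $X$, this event has unconditional probability at most $e^{-c_0n}$ by (S.8). Each of the three additional suppositions fails with probability at most $\varepsilon$. So the two draws lie in the same component with probability at most $3\varepsilon+e^{-c_0n}$.

Apply Lemma S.4 conditionally and take expectations. Jensen's inequality and (S.8) give

$$
P(F)\le\sqrt2-1+\sqrt{3\varepsilon+e^{-c_0n}}+2e^{-c_0n}\le\sqrt2-1+\delta/2
$$

for all large $n$, uniformly in $P$.

**Step 3: Mixtures.** Let $c=c_0/2$, and let $\bar P$ be a mixture of at most $e^{cn}$ laws $P_a\in\mathcal W_w(J)$. Let $F_a$ be the set $F$ defined for $P_a$, and put $F^*=\bigcap_aF_a$. Then $\bar P(F^*)\le\sqrt2-1+\delta/2$. The definition of $F_a$ gives $\mu^{\otimes n}(F_a^c)\le e^{-c_0n}$, so $\mu^{\otimes n}(F^*)\ge1-e^{-cn}$. The two probabilities differ by at least $2-\sqrt2-\delta$ for large $n$. ∎

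## S.4 Proofs of the Remaining Results

*Proof of Theorem 3.* Modify the layered model in Example 1 so that every attribute has three noiseless copies in the layer below. Each added variable $Y_k$ takes as parents $Y_{k-1}$ and one copy of $U_k$. Let $J_0$ be the resulting number of items.

The chain law is a marginal of the new response law. Taking marginals is continuous and preserves the form (1), so by Theorem 1 the new law lies outside the closure of $\mathcal W_D(J_0)$. The response law is continuous in the parameters. We can therefore move all slipping and guessing parameters slightly into the interior and obtain a law $\mu$ that is still outside this closure.

Take $n=\lfloor J/J_0\rfloor$ independent copies of this model. Add the remaining items as pure children of a first-layer attribute, with interior parameters. Part (a) holds by construction. Discarding the added items cannot increase total variation distance, so part (b) follows from Lemma S.1 and Theorem 2, after dividing $c$ by $2J_0$. ∎

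*Proof of Corollaries 1 and 2.* Corollary 1 follows from Theorem 3, Proposition 1(a), and the inclusion $\mathcal P_1(J)\subseteq\mathcal P_{D-1}(J)$.

For Corollary 2, apply Theorem 3 with $D-1$ layers and $\delta/2$. Add one new attribute, mastered with probability $1/2$, as the only parent of all the formerly deepest attributes. For each of these, let $g$ equal its former mastery probability, and let $1-s$ exceed $g$ by so little that the response law moves by at most $\delta/2$. For large $J$ every attribute has three pure children. The model is thus strictly identifiable, and $K_d\le J/3^d$ bounds its number of continuous parameters by $3J$.

A model with fewer than $D$ layers and $K$ deepest attributes is a mixture of $2^K$ members of $\mathcal P_{D-2}(J)$. If $K\le cJ$, then Theorem 3(b) places it at distance at least $2-\sqrt2-\delta$. ∎

*Proof of Proposition 1.* Identify $z$ with its set of failed items. Given numbers $\lambda_z\ge0$ for $z\ne\varnothing$, introduce independent attributes indexed by $z$, with attribute $z$ lacking with probability $1-e^{-\lambda_z}$. Let item $j$ require, without noise, exactly the attributes $z$ that contain $j$. The resulting law $P_\lambda\in\mathcal P_1(J)$ satisfies

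$$
-\log P_\lambda(\mathbf Z\cap I=\varnothing)=\sum_{z:\,z\cap I\ne\varnothing}\lambda_z\qquad\text{for all nonempty }I. \tag{S.9}
$$

(a) Take $\lambda_z=\nu(z)$. For $z\ne\varnothing$, the event that only attribute $z$ is lacking has probability at least $(e^{\nu(z)}-1)/e\ge\nu(z)/e$. Also $P_\lambda(\varnothing)\ge1/e$. So $P_\lambda\ge\nu/e$, and both distance bounds follow.

(b) By Möbius inversion, the linear system (S.9) has a unique real solution $\lambda$ for any prescribed left sides (Forsström, Gantert and Steif, 2024, Lemma 2.12). The probabilities $\mathbb P(\mathbf Z\cap I=\varnothing)$ determine a law. It therefore suffices to find an open set of parameters for which the solution is positive.

Set every $s=0$ and every $g=1/2$. Let all deepest attributes be lacking with probability $\varepsilon$, and all be mastered otherwise. In the second case no item fails. In the first case $\mathbf Z$ has a law $\nu$ of full support, because no $\mathbf Q$-matrix has a zero row. The solution of (S.9) is then $\lambda_z=\varepsilon\nu(z)+O(\varepsilon^2)$, which is positive for small $\varepsilon$. By continuity it stays positive near this parameter value, and in particular on a nonempty open set of interior parameters. ∎

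*Proof of Proposition 2.* Suppose that the conditional success probability of a variable takes the values $\phi_1<\dots<\phi_r$. Choose independent bits $b_1,\dots,b_r$ with $\mathbb P(b_1\vee\dots\vee b_i=1)=\phi_i$. Set the variable equal to $b_1\vee\dots\vee b_i$ whenever its parents prescribe $\phi_i$. This has the correct conditional law, and by monotonicity it is increasing in both the parents and the bits. Each response is thus an increasing function of finitely many independent bits, and hence a disjunction of conjunctions of them. A constant response can be represented by an additional bit of mean zero or one.

Put the bits in the deepest layer, the conjunctions in a noiseless DINA layer, and the disjunctions in a noiseless DINO item layer. This proves the first claim.

For the second, consider a variable with parents $\alpha_1,\dots,\alpha_k$. As $t\to\infty$, the logits $t(\sum_i\alpha_i-k+1/2)$ and $t(\sum_i\alpha_i-1/2)$ give success probabilities converging to the conjunction and the disjunction, respectively. The response laws converge as well. ∎
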